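# A graph condition for the identifiability of subnetwork transfer functions with partial node measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hendrickx, Gevers and Bazanella characterized the identifiable modules of a fully excited, partially measured network with known topology and generic modules. We extend their theorem from modules to all products and quotients of minors of the matrices $I-G_H$, where $G_H$ is the network matrix restricted to any set $H$ of edges. These targets include transfer functions to unmeasured nodes, transfer functions after links are cut, and modules of immersed networks. We also allow any chosen modules to be arbitrary nonzero transfer functions instead of generic ones. We obtain a necessary and sufficient graph condition, checkable in polynomial time, under two assumptions. Each node left by an unknown module of the target is excited together with its out-neighbors, and arbitrary modules occur in the target only as separate factors. The known characterizations of generic identifiability and of identifiability for all module values under full excitation are special cases.

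**Index terms:** dynamical networks, system identification, graph theory.

## I. Introduction

This paper is concerned with networks whose node signals are linked by scalar linear time-invariant transfer functions, called modules. The topology is known and only some nodes are measured. We ask which quantities built from the modules are determined by the data.

The reference result is due to Hendrickx, Gevers and Bazanella [1]. Let $\mathcal C$ be the set of measured nodes, $N_i^+$ the set of out-neighbors of node $i$, and $b_{\mathcal A\to\mathcal C}$ the largest number of vertex-disjoint paths from $\mathcal A$ to $\mathcal C$. When all nodes are excited, the module $G_{ji}$ is generically identifiable exactly when

$$b_{N_i^+\to\mathcal C}=b_{N_i^+\setminus\{j\}\to\mathcal C}+1. \tag{1}$$

The whole network is generically identifiable exactly when $b_{N_i^+\to\mathcal C}=|N_i^+|$ for all $i$.

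Van Waarde, Tesi and Camlibel [2] then characterized identifiability for all nonzero module values by a graph simplification process. Shi, Cheng and Van den Hof [3] treated sets of modules in the dual, fully measured setting, allowing some modules to be known. For partial excitation and measurement there are sufficient conditions [4], [5], necessary conditions [6], a rank test for local identifiability [7], and a characterization for separable networks [8]. Hansson [9] recently showed that local identifiability does not imply uniqueness in that setting.

In the graph conditions of these papers the target is a module or a set of modules, and the unknown modules are either all generic or all arbitrary. This leaves three questions, even under full excitation.

1. If some modules are not identifiable, which transfer functions built from them still are?
2. When do data from the intact network determine its behavior after some links are cut?
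3. What replaces (1) when only some modules can be assumed generic?

Our main result, Theorem VI.1, addresses all three with one necessary and sufficient condition. It assumes that each node left by an unknown module of the target is excited together with its out-neighbors, and that arbitrary modules occur in the target only as separate factors. Both assumptions hold automatically in the settings of [1] and [2]. We do not solve the problem for general excitation patterns.

Related questions have been studied for other models: path-specific effects in causal inference [11], identifiable functions of compartmental models [12], and controllability with both generic and adversarial entries [13]. Three of our ingredients come from earlier work. The linear reformulation in Lemma IV.2 is that of [1], localized as in [4]. Conditions (B1) and (B2) below express the obstruction behind the simplification process of [2]. The matching and factorization facts are classical [14].

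Section II states the problem and Section III gives examples. Section IV factors the target into irreducible blocks. Section V describes where in the graph an ambiguity can hide. Section VI proves the main theorem, and Section VII bounds the cost of checking it.

## II. Statement of the problem

Consider a directed graph without self-loops, with $L$ nodes and $n$ edges, and the model

$$w(t)=G(q)w(t)+Br(t)+v(t),\qquad y(t)=Cw(t). \tag{2}$$

The edge $(u,l)$ carries the module $G_{lu}$. The matrices $B$ and $C$ select the excited and the measured nodes. We write $Y=I-G$ and $T=Y^{-1}$.

**Standing assumptions.**

- The graph is known and weakly connected.
- The transfer matrix $CTB$ is known exactly.
- The true $G$ is *admissible*, as in [2]: its entries are proper real rational functions, they are nonzero exactly on the edges, and all principal minors of $I-G(\infty)$ are nonzero.

Each module is labeled *known* or *unknown*. Independently, it is labeled *generic* or *arbitrary*. In [1] all modules are unknown and generic, and in [2] all are unknown and arbitrary.

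A *competitor* of $G$ is a proper rational matrix $\tilde G$ that vanishes outside the edges, agrees with $G$ on the known modules, and satisfies $C(I-\tilde G)^{-1}B=CTB$.

Following [1], a *parametrization* writes each generic module as $\kappa z^{-d}\beta(z)/\alpha(z)$. The delay $d\ge0$ is prescribed, and $\alpha,\beta$ are monic of a common prescribed degree, possibly zero. The vector $\theta$ collects all gains and coefficients.

**Definition 1.** A rational function $f$ of the modules is *identifiable* if the following holds for every parametrization and almost every $\theta$. For every admissible $G$ whose generic modules are given by $\theta$, and every competitor $\tilde G$ of $G$, we have $f(\tilde G)=f(G)$ whenever both sides are defined.

The arbitrary modules may thus be tuned to the generic ones. If no module is generic, there is no exceptional set.

For a set $H$ of edges, let $G_H$ be $G$ with the modules outside $H$ set to zero. A *network function* is a product or quotient of minors, none identically zero, of matrices $I-G_H$. Different factors may use different sets $H$. Up to sign, and when they are not identically zero, the following are network functions:

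- each module, and $\det(I-G)$;
- each entry and each minor of $T$, by Jacobi's formula for the minors of an inverse;
- each entry and each minor of $(I-G_H)^{-1}$, which describes the network after the edges outside $H$ are cut;
- each module of the immersed network [10] obtained by eliminating a set $Z$ of nodes, namely $-\det Y_{\{k\}\cup Z,\{a\}\cup Z}/\det Y_{\{k\}\cup Z,\{k\}\cup Z}$ for the link from $a$ to $k$.

Our problem is to decide from the labeled graph whether a given network function is identifiable.

## III. Motivating examples

In both examples all nodes are excited and all modules are unknown.

**Example 1.** Take generic modules on the edges

$$(1,2),\ (2,1),\ (1,3),\ (1,4),\ (1,6),\ (3,5),\ (4,5),\ (6,5),$$

and let $\mathcal C=\{5,6\}$. With $d=1-G_{12}G_{21}$,

$$T_{51}=\frac{G_{53}G_{31}+G_{54}G_{41}+G_{56}G_{61}}{d},\qquad T_{61}=\frac{G_{61}}{d}.$$

By (1), none of the four modules leaving node 1 is identifiable. Now cut one of the edges $(1,6)$, $(1,4)$, $(2,1)$. The transfer function from $r_1$ to $w_5$ becomes, respectively,

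$$f_1=\frac{G_{53}G_{31}+G_{54}G_{41}}{d},\qquad f_2=\frac{G_{53}G_{31}+G_{56}G_{61}}{d},\qquad f_3=d\,T_{51}.$$

The first equals $T_{51}-T_{56}T_{61}$ and is identifiable. We shall see that $f_2$ and $f_3$ are not, for two different reasons.

**Example 2.** Let node 1 feed nodes 2 and 3, and let each of these feed the measured nodes 4, 5 and 6. The modules $G_{21},G_{31}$ are determined exactly when the $3\times2$ matrix $G_{\{4,5,6\},\{2,3\}}$ has rank 2.

If arbitrary modules enter at most one measured node, two rows are generic and the rank is 2. If they enter two measured nodes, those rows can be made proportional to the third. The answer depends on the location of the arbitrary modules, which neither [1] nor [2] takes into account.

## IV. Basic results

**Notations and definitions.**

- $A_i\subseteq N_i^+$ is the set of heads of the unknown edges leaving $i$.
- $\Gamma_l$ consists of $l$ and its in-neighbors.
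- For node sets $S$ and $R$, we put $S(l)=S\cap\Gamma_l$ and $S(R)=\bigcup_{l\in R}S(l)$.
- A *position* is a pair $[l,u]$ with $u\in\Gamma_l$, that is, the location of a nonzero entry of $Y$. A set of positions is viewed as a bipartite graph between rows and columns.
- For a set $M$ of positions, $Y_M$ is the matrix on the rows and columns of $M$ that agrees with $Y$ on $M$ and is zero elsewhere. If it is square, $P_M=\det Y_M$.
- A *block* is a connected set $M$ of positions, other than a single diagonal position, in which every position belongs to a perfect matching of $M$.

A single edge gives a block. So does a strongly connected subgraph with at least one edge, together with its diagonal positions. A third example is an acyclic union of paths from $a$ to $k$ with no inner node common to all of them, together with the diagonal positions of the inner nodes.

**Lemma IV.1.** Regard the modules as indeterminates.

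1. If $M$ has a perfect matching, then $P_M\neq0$.
2. If $M$ is a block, then $P_M$ is irreducible and no cofactor of $Y_M$ is zero. Distinct blocks have non-proportional determinants.
3. Every network function can be written as
$$f=\pm\prod_t P_{M_t}^{\,m_t} \tag{3}$$
with distinct blocks $M_t$ and nonzero integers $m_t$.

**Proof.** 1) A perfect matching of $M$ is determined by its off-diagonal positions. Distinct matchings therefore contribute distinct monomials.

2) Blocks are fully indecomposable patterns. Two classical facts apply to such a pattern [14, Secs. 4.2 and 9.2]. Deleting any row and any column leaves a pattern with a perfect matching. Also, the determinant $\hat P$ obtained by placing independent indeterminates $y_{lu}$ in all positions is irreducible.

The first fact and part 1 give the claim on cofactors. Since $\hat P$ is not a multiple of a diagonal variable, it remains irreducible after the $y_{ll}$ are inverted. The invertible change of variables $y_{lu}=-y_{ll}G_{lu}$, $u\ne l$, then turns it into $P_M$ times a unit. Hence $P_M$ is irreducible.

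Each row and column of a block contains an off-diagonal position, whose module occurs in $P_M$. So $P_M$ determines the rows and columns of $M$. Its monomials then determine the perfect matchings, whose union is $M$.

3) In each minor, delete the positions that lie in no perfect matching. The determinant is unchanged, and it factors over the connected components that remain. Each component is a block or a diagonal entry 1. Collect equal blocks. ∎

Ambiguities are described by the following space. Its elements are node signals that are driven only at $A_i$ and are invisible to the sensors:

$$\mathcal Z_i(G)=\{\zeta:\ C\zeta=0,\ \ (Y\zeta)_l=0\text{ for all }l\notin A_i\}. \tag{4}$$

**Lemma IV.2.**

1. Let $\zeta\in\mathcal Z_i(G)$ and $\tilde G=G+Y\zeta e_i^T$. Then $\tilde G$ differs from $G$ only in unknown modules leaving $i$. If $I-\tilde G$ is invertible, then $C(I-\tilde G)^{-1}=CT$.
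2. If $\tilde G$ is a competitor of $G$, and $i$ and all its out-neighbors are excited, then $CT(\tilde G-G)e_i=0$.

**Proof.** Write $\tilde Y=I-\tilde G$ and $\tilde T=\tilde Y^{-1}$. In part 1, $Y\zeta$ is supported on $A_i$, and $CT\tilde Y=C-C\zeta e_i^T=C$. In part 2, $\tilde Ye_i$ is supported on excited nodes, so $CT\tilde Ye_i=C\tilde T\tilde Ye_i=Ce_i=CTYe_i$. ∎

**Lemma IV.3** (cf. [1, Lemma V.2]). For every parametrization and almost every $\theta$, a given nonzero polynomial in the generic modules takes a nonzero value in $\mathbb R(z)$.

**Proof.** Fix the coefficients of all $\alpha$ and $\beta$, and evaluate at a real $z\neq0$ that is a root of none of them. The result is a nonzero polynomial in the gains. Fubini's theorem gives the claim. ∎

## V. Blind sets and paths

### A. Definition

We now determine the possible supports of the vectors in (4). Fix a node $i$. Given a set $S$ of nodes, call $l$ *rigid* for $S$ if $l\notin A_i$, $S(l)\neq\emptyset$, and no edge from $S$ to $l$ carries an arbitrary module.

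**Definition 2.** A set $S$ of unmeasured nodes is *blind* for $i$ if:

- **(B1)** every node of $S$ can be reached from $A_i\cap S$ by a path within $S$, possibly of length zero;
- **(B2)** $|S(l)|\neq1$ for every $l\notin A_i$;
- **(B3)** $|S(R)|>|R|$ for every nonempty set $R$ of nodes rigid for $S$.

We use two consequences of Hall's theorem, in which $l$ may be matched to any element of $S(l)$.

- **(H1)** If (B3) holds and $u\in S$, the rigid nodes can be matched into $S\setminus\{u\}$.
- **(H2)** If (B3) fails, some nonempty set $R$ of rigid nodes has a perfect matching with $S(R)$.

For (H2), take a minimal set $R$ violating (B3). Its nonempty proper subsets satisfy (B3), and each $S(l)$ is nonempty. Hence $|S(R)|=|R|$ and Hall's condition holds.

**Lemma V.1.** There is a blind set $S_i$, possibly empty, that contains every blind set for $i$.

**Proof.** The empty set is blind, so it suffices to show that a union $S=S'\cup S''$ of blind sets is blind. Conditions (B1) and (B2) are immediate. Let $R$ be a nonempty set of nodes rigid for $S$. Put $R'=\{l\in R:S'(l)\ne\emptyset\}$ and $R''=R\setminus R'$. The nodes of $R'$ are rigid for $S'$, those of $R''$ are rigid for $S''$, and $S''(R'')$ is disjoint from $S'$. Thus $|S(R)|\ge|S'(R')|+|S''(R'')|>|R|$. ∎

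### B. Blind sets as supports

Let $\pi$ be the product of all minors of $Y$ that are nonzero polynomials and whose submatrices contain no arbitrary module. A matrix $G$ over $\mathbb R(z)$, supported on the edges, is *regular* if $\pi(G)$, all its modules, and all principal minors of $I-G$ are nonzero. Regularity is the nonvanishing of a single polynomial, which we denote by $\Pi$.

**Proposition V.1.** If $G$ is regular, the support of every $\zeta\in\mathcal Z_i(G)$ is blind, and hence contained in $S_i$.

**Proof.** Let $S$ be the support. It contains no measured node.

Let $S'$ be the set of nodes of $S$ for which (B1) fails. These nodes lie outside $A_i$ and have no in-neighbor in $S\setminus S'$. Hence $Y_{S'S'}\zeta_{S'}=0$. The principal minors are nonzero, so $S'$ is empty.

If (B2) failed at $l$, then $(Y\zeta)_l$ would consist of one nonzero term, contrary to (4).

If (B3) failed, take $R$ from (H2). By Lemma IV.1, $\det Y_{R,S(R)}$ is one of the factors of $\pi$. This contradicts $Y_{R,S(R)}\zeta_{S(R)}=0$. ∎

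For the converse, it is convenient to let the diagonal of $Y$ vary. Suppose $S_i\neq\emptyset$. Let $\mathcal V$ be the set of real pairs $(Y,\zeta)$ such that $Y$ vanishes outside the positions, $\zeta$ has support exactly $S_i$, and $(Y\zeta)_l=0$ for all $l\notin A_i$.

Each nontrivial equation can be solved for one entry of its own row of $Y$. The other entries and the nonzero numbers $\zeta_u$ are then free coordinates on $\mathcal V$. Consequently, a rational function on $\mathcal V$ that is nonzero somewhere is nonzero on a dense open set.

If the diagonal of $Y$ has no zero, dividing each row by its diagonal entry gives a matrix $I-G$ with $\zeta\in\mathcal Z_i(G)$. We call this constant matrix $G$ the *network of the point*. Let $\psi(Y,\zeta)$ be the vector of its generic modules.

**Proposition V.2.**

1. Every real vector of generic modules with $\pi\ne0$ is a value of $\psi$.
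2. For every nonzero polynomial $\rho$ in the generic modules, the points whose network is admissible and satisfies $\rho\neq0$ form a dense open subset of $\mathcal V$.
3. The image under $\psi$ of any nonempty open subset of its domain has nonempty interior.

**Proof.** 1) Take the given generic modules and a unit diagonal. Let $R$ be the set of all nodes rigid for $S_i$. By (H1) and $\pi\neq0$, the matrix $Y_{R,S_i\setminus\{u\}}$ has full row rank for every $u\in S_i$. The kernel of $Y_{R,S_i}$ therefore contains a vector that is nonzero at $u$. A suitable combination of these vectors has support $S_i$; extend it by zero to obtain $\zeta$.

Every remaining nontrivial equation $(Y\zeta)_l=0$ contains an arbitrary module on an edge from $S_i$ to $l$. Fix the other arbitrary modules in that row and solve for this one.

2) By (B2), each row of $Y$ is either unconstrained or subject to one equation with at least two nonzero coefficients. No position is therefore forced to vanish.

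By (B1), $S_i$ has a spanning forest rooted at $A_i\cap S_i$. Put modules equal to 1 on this forest and 0 elsewhere, and let $\zeta$ be the indicator vector of $S_i$. This gives a point of $\mathcal V$ at which all principal minors equal 1.

Finally, $\rho\circ\psi$ is not identically zero, by part 1. These finitely many rational functions are thus simultaneously nonzero on a dense open set.

3) By part 1 and Sard's theorem, the differential of $\psi$ is onto at some point. Its minors are rational functions, so it is onto on a dense open set. Near such points $\psi$ is an open map. ∎

When all modules are generic, $S_i$ is described by vertex-disjoint paths.

**Corollary V.1.** If all modules are generic, then

$$S_i=\{u:\ b_{A_i\to\mathcal C\cup\{u\}}>b_{A_i\to\mathcal C}\}. \tag{5}$$

**Proof.** By Propositions V.1 and V.2(1), for almost every real $G$ the set $S_i$ is the union of the supports of the vectors in $\mathcal Z_i(G)=\{T_{:,A_i}x:T_{\mathcal C,A_i}x=0\}$. Thus $u\in S_i$ exactly when adding row $u$ increases the rank of $T_{\mathcal C,A_i}$. The generic rank of $T_{\mathcal D,\mathcal A}$ is $b_{\mathcal A\to\mathcal D}$ for any node sets $\mathcal A,\mathcal D$ [1, Proposition V.1]. ∎

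## VI. Necessary and sufficient conditions for identifiability

### A. The main theorem

For a block $M$, put $A_i^M=\{l\in A_i:[l,i]\in M\}$. We call $M$ *active at $i$* if this set is nonempty, that is, if $M$ contains an unknown module leaving $i$.

**Definition 3.** A block $M$ active at $i$ is *closed at $i$* if it has a set $R$ of rows such that:

- **(C1)** $R\cap A_i=A_i^M$;
- **(C2)** for every position $[l,u]$ with $u\in S_i(R)$, we have $[l,u]\in M$ if and only if $l\in R$.

**Theorem VI.1.** Let $f$ have the form (3). Assume that:

- **(A1)** whenever some $M_t$ is active at $i$, the node $i$ and all its out-neighbors are excited;
- **(A2)** every $M_t$ with more than one position contains only generic modules.

Then $f$ is identifiable if and only if the following hold at every node $i$:

- **(i)** every $M_t$ that is active at $i$ is closed at $i$;
- **(ii)** if $i\in S_i$, the exponents $m_t$ of the blocks active at $i$ sum to zero.

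Sufficiency does not require (A2), and necessity does not require (A1).

**Proof.** For a block $M$ active at $i$ and a vector $x$ supported on $A_i$, let $x^M$ be the vector on the rows of $M$ that equals $x$ on $A_i^M$ and is zero elsewhere. Replacing $G$ by $G+xe_i^T$ subtracts $x^M$ from column $i$ of $Y_M$. Hence

$$Y_M\xi=x^M\quad\Longrightarrow\quad P_M(G+xe_i^T)=(1-\xi_i)P_M(G). \tag{6}$$

Blocks that are not active at $i$ are unchanged. We abbreviate $P_{M_t}$ to $P_t$.

*Part 1: Sufficiency.* Write $f=f_+/f_-$ by separating the positive and negative exponents.

We first change a single column. Let $G$ be regular, $\zeta\in\mathcal Z_i(G)$ and $x=Y\zeta$. By Proposition V.1, $\zeta$ is supported in $S_i$. Let $M=M_t$ be active at $i$, and take $R$ as in Definition 3. By (C2), the nodes of $S_i(R)$ are columns of $M$. Let $\xi$ equal $\zeta$ on these columns and zero on the others. Again by (C2),

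$$(Y_M\xi)_l=\begin{cases}x_l,&l\in R,\\0,&l\notin R.\end{cases}$$

Since $x$ is supported on $A_i$, (C1) gives $Y_M\xi=x^M$.

Moreover $\xi_i=\zeta_i$. Indeed, if $i\in S_i$, then $i\in S_i(l)$ for any $l\in A_i^M\subseteq R$; otherwise both numbers are zero. By (6), every active block determinant is multiplied by $1-\zeta_i$. Either $\zeta_i=0$ or (ii) applies, so $f_+$ and $f_-$ are multiplied by the same factor.

Now let $\mathcal L$ be the $\mathbb R(z)$-vector space of matrices $\Delta$ that are supported on the unknown edges and satisfy $CT\Delta=0$. For $\Delta\in\mathcal L$, let $G^{(k)}$ be obtained by adding the first $k$ columns of $\Delta$ to $G$.

Suppose all $G^{(k)}$ are regular. From $CT(I-G^{(k)})=C$ we get $C(I-G^{(k)})^{-1}=CT$. Therefore

$$(I-G^{(k-1)})^{-1}\Delta e_k\in\mathcal Z_k(G^{(k-1)}).$$

Applying the single-column argument $L$ times gives

$$f_+(G+\Delta)f_-(G)-f_+(G)f_-(G+\Delta)=0. \tag{7}$$

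Thus the left side of (7), multiplied by $\prod_k\Pi(G^{(k)})$, vanishes on all of $\mathcal L$. This product is a polynomial on $\mathcal L$ that is nonzero at $\Delta=0$. Since $\mathbb R(z)$ is infinite, (7) holds for every $\Delta\in\mathcal L$.

By Lemma IV.3, for almost every $\theta$ all admissible $G$ with these generic modules are regular. Let $\tilde G$ be a competitor of such a $G$. Form $\Delta$ from $\tilde G-G$ by keeping the columns at which some $M_t$ is active and setting the others to zero. By (A1) and Lemma IV.2, $\Delta\in\mathcal L$. The discarded changes do not affect $f_+$ or $f_-$, so (7) gives $f(\tilde G)=f(G)$ whenever both are defined.

*Part 2: Necessity.* Suppose $f$ is identifiable, and fix $i$. If $S_i$ is empty, (i) holds with $R=A_i^M$ and (ii) is vacuous. Assume therefore that $S_i\neq\emptyset$. Below, "active" means active at $i$.

Each active $P_t$ is an affine function of $\gamma=(G_{li})_{l\in A_i}$, whose coefficients are polynomials in the other modules. Two different active determinants $P_s,P_t$ have linearly independent coefficient vectors. Otherwise $aP_s=bP_t$ for nonzero polynomials $a,b$ free of $\gamma$, and the irreducible polynomial $P_s$ would divide $P_t$, contrary to Lemma IV.1.

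Let $\rho$ be the product of one nonzero $2\times2$ minor of these coefficient vectors for each such pair, and of the determinants and all cofactors of the $Y_{M_t}$ with more than one position. By (A2), $\rho$ involves only generic modules.

Call a point of $\mathcal V$ *good* if its network is admissible and satisfies $\rho\ne0$. By Proposition V.2, good points form a dense open set. At a good point every $Y_{M_t}$ is invertible and its inverse has no zero entry. Also, the active $P_t$ are nonconstant and pairwise non-proportional as functions of $\gamma$.

At a good point, set $x=Y\zeta$ and

$$\xi^t=Y_{M_t}^{-1}x^{M_t}\quad(t\text{ active}),\qquad \Phi=\sum_{t\text{ active}}m_t\,\xi_i^t .$$

Rescaling the rows of $Y$ changes neither goodness nor the vectors $\xi^t$.

*Step 1: $\Phi$ vanishes at all good points.* Normalize the diagonal of $Y$ to one. By Lemma IV.2, $G+\varepsilon xe_i^T$ is an admissible competitor for small real $\varepsilon$. By (6),

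$$\frac{f(G+\varepsilon xe_i^T)}{f(G)}=\prod_{t\text{ active}}(1-\varepsilon\xi_i^t)^{m_t}=1-\varepsilon\Phi+O(\varepsilon^2). \tag{8}$$

If $\Phi$ were nonzero at a good point, it would be nonzero on an open set. By Proposition V.2(3), the generic modules for which $f$ is ambiguous would then contain an open set. This contradicts Definition 1 for the parametrization by constant gains.

*Step 2: Separating the blocks.* Start from any good point with unit diagonal and vary $\gamma$ slightly, keeping everything else fixed. The rows in $A_i$ are unconstrained, so the point stays in $\mathcal V$ and stays good. Write

$$P_t=a_{t0}+\sum_{l\in A_i}a_{tl}\gamma_l,\qquad x_l=h_l-\gamma_l\zeta_i\quad(l\in A_i),$$

where $a_{t0}$, $a_{tl}$ and $h_l$ do not depend on $\gamma$. By (6),

$$-\xi_i^tP_t=\sum_{l}a_{tl}x_l=c_t-\zeta_iP_t,\qquad c_t=\zeta_ia_{t0}+\sum_la_{tl}h_l .$$

Step 1 therefore reads

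$$\zeta_i\sum_{t\text{ active}}m_t-\sum_{t\text{ active}}\frac{m_tc_t}{P_t(\gamma)}=0 .$$

The functions $1/P_t(\gamma)$ have distinct hyperplanes of poles, so together with the constant 1 they are linearly independent. It follows that $\zeta_i\sum m_t=0$, which is (ii). It also follows that every $c_t$ is zero. Hence

$$\xi_i^t=\zeta_i\quad\text{at every good point, for every active }t. \tag{9}$$

*Step 3: Closedness.* Fix an active block $M=M_t$ and a good point, and write $\xi=\xi^t$. Let $l$ be a row of $M$. Let $\delta$ be any row vector supported on $\Gamma_l$, subject to $\delta\zeta=0$ if $l\notin A_i$. For small $\varepsilon$, the pair $(Y+\varepsilon e_l\delta,\zeta)$ is again a good point. Differentiating $Y_M\xi=x^M$ at $\varepsilon=0$ gives

$$Y_M\dot\xi=e_l\Big(\chi_l\,\delta\zeta-\sum_{u:[l,u]\in M}\delta_u\xi_u\Big),$$

where $\chi_l=1$ if $l\in A_i^M$ and $\chi_l=0$ otherwise. By (9), $\dot\xi_i=0$. Since $(Y_M^{-1})_{il}\neq0$, the bracket vanishes for every allowed $\delta$.

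There is therefore a number $\mu_l$ such that, for all $u\in\Gamma_l$,

$$\mu_l\zeta_u=\begin{cases}\xi_u,&[l,u]\in M,\\0,&[l,u]\notin M.\end{cases} \tag{10}$$

For $l\in A_i$ the vector $\delta$ is unrestricted on $\Gamma_l$, and we take $\mu_l=\chi_l$. For $l\notin A_i$ we use that a linear form in $\delta$ which vanishes whenever $\delta\zeta=0$ is a multiple of $\delta\zeta$.

Let $R$ be the set of rows of $M$ with $\mu_l=1$. Then (C1) holds. Let $u\in S_i(R)$, so that $\zeta_u\neq0$. For every $l\in R$ with $u\in\Gamma_l$, equation (10) gives $[l,u]\in M$ and $\xi_u=\zeta_u$. At least one such $l$ exists. Conversely, if $[l,u]\in M$, then (10) gives $\mu_l\zeta_u=\xi_u=\zeta_u$, so $l\in R$. This proves (C2). ∎

The theorem has a simple interpretation. A change of the modules leaving $i$ that preserves $CT$ adds to column $i$ of $Y$ a combination of the columns in $S_i$. A block is closed when this column operation can be carried out inside the block. If $i\in S_i$, the operation also rescales column $i$, and (ii) says that the scale cancels in $f$.

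**Example 1, continued.** Here $S_1=\{1,2,3,4\}$ and all other $S_i$ are empty, so only node 1 needs checking.

- The block of $d$ is closed, with $R=\{1,2\}$. The numerator of $f_1$ is a closed block, with $R=\{3,4,5\}$. Their exponents cancel, so $f_1$ is identifiable.
- For the numerator of $f_2$, the requirement $3\in R$ forces $5\in R$. This in turn requires the missing position $[5,4]$, so (i) fails.
- The function $f_3$ consists of one closed block with exponent 1, so (ii) fails.

**Comment 1.** The networks and competitors used in Part 2 are constant and admissible. The theorem is therefore unchanged if one also requires stability, or admissibility of competitors.

When all modules are generic, failure of (i) or (ii) causes an ambiguity for *every* parametrization and almost every $\theta$. To see this, note that Steps 2 and 3 then give $\Phi\not\equiv0$. With the modules as indeterminates, choose a basis of (4) made of polynomial vectors. It specializes to a basis for almost every real $G$. Since $\Phi$ is linear in $\zeta$, Proposition V.2(3) shows that on some basis vector $\Phi$ is a nonzero rational function of the modules. By Lemma IV.3, it remains nonzero in $\mathbb R(z)$ for almost every $\theta$. Rescale this vector so that $x$ is polynomial in $z^{-1}$ with no constant term. For small $\varepsilon\neq0$, the competitor in (8) changes $f$, and it is stable if the true network is.

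**Comment 2.** Necessity can fail without (A2). Take unknown modules on $(1,2),(2,3),(2,4),(3,5),(4,5)$, with only $G_{53}$ arbitrary. Excite all nodes and let $\mathcal C=\{5\}$. Then $S_1=\{2,3,4\}$, and the block of $G_{21}$ is not closed at node 1. Yet $T_{51}=G_{21}(G_{53}G_{32}+G_{54}G_{42})$ is part of the data.

### B. Additional results

For a single module, (A2) imposes no restriction.

**Corollary VI.1.** Label the modules in any way. Let $(i,j)$ be an unknown edge, and suppose that $i$ and its out-neighbors are excited. Then $G_{ji}$ is identifiable if and only if $S_i$ contains neither $j$ nor an in-neighbor of $j$. Under full excitation, all modules are identifiable if and only if every $S_i$ is empty.

**Proof.** The only block is $\{[j,i]\}$, and necessarily $R=\{j\}$. Condition (i) says $S_i(j)\subseteq\{i\}$, and (ii) says $i\notin S_i$. Together they say $S_i(j)=\emptyset$. The last claim follows because a nonempty blind set meets $A_i$, by (B1). ∎

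When all modules are unknown and generic, this characterizes the same property as (1), and so gives the main theorem of [1]. When all are unknown and arbitrary, (B3) is vacuous and it characterizes the property studied in [2]. In Example 2, the only candidate for a nonempty blind set of node 1 is $\{2,3\}$. It satisfies (B3) exactly when at most one measured node is rigid.

**Corollary VI.2.** In an acyclic network, under (A1) and (A2), a network function is identifiable if and only if each of its irreducible factors is.

**Proof.** By (B1), $i\in S_i$ would put $i$ on a cycle. So (ii) is vacuous, and (i) concerns each block separately. ∎

For an entry of $T$, the answer can be given without factoring.

**Corollary VI.3.** Suppose all nodes are excited and all modules are generic. Then $T_{ka}$ is identifiable if and only if $b_{A_i\to\mathcal C\cup\{k\}}=b_{A_i\to\mathcal C}$ for every node $i$ reachable from $a$, including $a$ itself.

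**Proof.** By (5), the condition says that $k\notin S_i$ for these nodes. For a competitor $G+\Delta$ we have $\tilde T-T=T\Delta\tilde T$. Column $i$ of $T\Delta$ is a vector $\zeta^i\in\mathcal Z_i(G)$, by Lemma IV.2. Thus

$$\tilde T_{ka}-T_{ka}=\sum_i\zeta^i_k\,\tilde T_{ia}.$$

Since $\tilde T_{ia}=0$ unless $i$ is reachable from $a$, Proposition V.1 gives sufficiency.

Conversely, suppose $i$ is reachable from $a$ and $k\in S_i$. Almost every real $G$ has $T_{ia}\ne0$ and some $\zeta\in\mathcal Z_i(G)$ with $\zeta_k\neq0$. The competitor $G+\varepsilon Y\zeta e_i^T$ then changes $T_{ka}$ for small $\varepsilon\ne0$. ∎

## VII. Algorithmic complexity

To compute $S_i$, start with $S$ equal to the set of unmeasured nodes. Apply the following rules until none changes $S$.

1. Delete the nodes that cannot be reached from $A_i\cap S$ within $S$.
2. If $l\notin A_i$ and $S(l)=\{u\}$, delete $u$.
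3. In the bipartite graph joining each rigid node $l$ to $S(l)$, find the nodes of $S$ covered by every maximum matching, and delete them.

**Proposition VII.1.** This procedure returns $S_i$. For a network function given by $m$ minors, conditions (i) and (ii) can be checked in $O(L^{5/2}n+mLn)$ operations. If all modules are generic, $O(L^2n+mLn)$ operations suffice.

**Proof.** Suppose $S_i\subseteq S$. Rules 1 and 2 preserve this inclusion, by (B1) and (B2).

For rule 3, let $u\in S_i$ and take a maximum matching. The nodes $l$ that are rigid for $S$ and have $S_i(l)\neq\emptyset$ are also rigid for $S_i$. By (H1), they can all be rematched into $S_i\setminus\{u\}$. The other rigid nodes are matched, if at all, outside $S_i$. This yields a maximum matching that misses $u$, so $u$ is not deleted.

At termination (B1) and (B2) hold. If (B3) failed, take $R$ from (H2). Every maximum matching covers $S(R)$, since otherwise replacing its edges at $S(R)$ by the perfect matching of (H2) would enlarge it. Rule 3 would then apply. Hence the final set is blind and equals $S_i$.

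There are $O(L)$ rounds. Each needs graph searches and one maximum matching, which costs $O(n\sqrt L)$ [15]. All the $S_i$ are thus found in $O(L^{5/2}n)$ operations. With only generic modules, (5) gives each $S_i$ from one maximum flow and one search of its residual graph, in $O(Ln)$ operations.

Each minor is split into blocks by one matching and one strong-component computation [14], in $O(Ln)$ operations. Equal blocks are collected by radix sorting. To test closedness, start from $R=A_i^M$ and add $l$ whenever $[l,u]\in M$ for some $u\in S_i(R)$. Any set satisfying Definition 3 contains the resulting set, which then satisfies the definition as well. So only this set needs checking, at cost $O(n)$. Each minor requires at most $L$ such tests. ∎

## VIII. Conclusions

We have given a necessary and sufficient graph condition for the identifiability of products and quotients of subnetwork minors, under assumptions (A1) and (A2). In the setting of [1] both assumptions are automatic. There the condition decides, for every set of cut links, which transfer functions of the remaining network are determined by the data. The cost for one such transfer function is the $O(L^2n)$ that [1] obtains for testing the whole network. For single modules, the condition is exact for every mixture of generic and arbitrary modules.

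Three cases are not settled here: excitation patterns that violate (A1), targets with arbitrary modules inside larger blocks, and sums of network functions.
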